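\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\br}[1]{\langle #1\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\bf Unbiasedness of finitely many extended Gini estimators characterizes the gamma distribution among populations with a given Gini coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The estimators of the extended lower and upper Gini indices are unbiased under gamma populations, for every order and every sample size. In this paper, we prove a converse that uses only finitely many orders. For each compact set $\mathcal K\subset(0,1)$ there is an integer $M$ with the following property. Let a non-negative population have finite positive mean and Gini coefficient in $\mathcal K$. If, for each $m=2,\ldots,M$, the lower or the upper estimator of order $m$ is unbiased for all sufficiently large sample sizes, then the population is gamma. No density, smoothness or higher moment is assumed. Equivalently, for such populations the independence in Lukacs' theorem can be replaced by constant regression of the smallest share on the total, in samples of sizes $2,\ldots,M$. The proof does not give a numerical value of $M$.
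\end{abstract}

\noindent{\small{\bfseries Keywords.} Gamma distribution, extended lower and upper Gini indices, unbiased estimator, characterization, constant regression, exponential tilting.}\\
{\small{\bfseries Mathematics Subject Classification (2010).} MSC 62E10 $\cdot$ MSC 60E10 $\cdot$ MSC 62F10.}

\section{Introduction}

The Gini coefficient is the standard summary of income inequality. It is usually estimated by a ratio of two statistics, and the resulting bias can matter in small samples \citep{Deltas2003}. Gamma populations are an exception: \citet{Baydil2025} showed that the bias then vanishes at every sample size. \citet{VS2025a} introduced the extended lower and upper Gini indices, which compare an observation with the minimum and the maximum of a sample of size $m$, and proved the same property for all of them. Wider classes of indices were treated by \citet{VS2026} and \citet{VSQ2026}.

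These results raise the question of whether unbiasedness identifies the gamma family. \citet{Shih2025} derived the unbiasedness of the sample Gini coefficient from the theorem of \citet{Lukacs1955}. He noted that the argument gives no converse, and exhibited a two-point population with no bias at sample size two. \citet{VS2025b} asked how far the phenomenon extends. They showed that an absolutely continuous law is gamma if all its exponential tilts are rescalings of it. In terms of the extended indices, that hypothesis amounts to unbiasedness for \emph{all} orders $m$.

The classical characterizations do not settle the case of finitely many orders. Those based on order statistics, such as \citet{LinStoyanov2022}, assume independence from the sample mean. Those based on constant regression \citep{LahaLukacs1960,KhatriRao1968,KLR1973} concern statistics, such as polynomials, whose algebraic form gives a differential or functional equation for a transform. The sample minimum leads instead to a nonlinear, nonlocal equation.

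In this paper, we show that finitely many orders suffice. If the Gini coefficient of a non-negative population lies in a compact set $\mathcal K\subset(0,1)$, then unbiasedness at all large sample sizes, for one estimator of each order $m\le M(\mathcal K)$, forces a gamma distribution (Theorem~\ref{main}). The population may a priori be discrete, singular or heavy-tailed, provided its mean is finite. To our knowledge, no converse with finitely many orders has appeared before.

The proof starts from the tilting representation of the bias due to \citet{DYZ2025} and \citet{VS2025b}. A compactness argument puts all tilts of the population within a small distance $\delta$ of one gamma law, and the problem is to show that $\delta=0$. Linearization loses derivatives, so it cannot exclude populations with structure on a very fine scale. We exclude them by estimating the characteristic function up to frequencies beyond $1/\delta$. The equation of order two shows that the deviation from the gamma characteristic function cannot grow faster than a fixed power of the frequency. For shape parameters above one, a linear combination of the equations of many orders then cancels the effect of high frequencies on lower ones, and this undoes the growth.

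Section~\ref{sec:2} recalls the indices and turns unbiasedness into a regression property. Section~\ref{sec:3} contains the Fourier estimates. Section~\ref{sec:4} proves the characterization and gives its consequences, and Section~\ref{sec:5} closes with some remarks.

\section{Extended Gini indices, tilting and regression properties}\label{sec:2}

Let $X_1,X_2,\ldots$ be independent copies of a non-degenerate random variable $X\ge0$ with distribution $F$ and finite mean $\mu$. Write $S_n=X_1+\cdots+X_n$, and let $G=\E|X_1-X_2|/(2\mu)\in(0,1)$ be the Gini coefficient. For $m\ge2$, the extended lower and upper Gini indices are
\[
IG_{m;\min}=\frac{\E[X_1-\min\{X_1,\ldots,X_m\}]}{m\mu},\qquad
IG_{m;\max}=\frac{\E[\max\{X_1,\ldots,X_m\}-X_1]}{m\mu}.
\]
For $n\ge m$ and a position $i\le m$, the lower estimator is
\[
\frac{n}{mS_n}\binom nm^{-1}\sum_{1\le j_1<\cdots<j_m\le n}\bigl[X_{j_i}-\min\{X_{j_1},\ldots,X_{j_m}\}\bigr].
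\]
The upper estimator has $\max\{X_{j_1},\ldots,X_{j_m}\}-X_{j_i}$ in the brackets. Both are set to zero when $S_n=0$, and their expectations do not depend on $i$. We consider two conditions.
\begin{itemize}
\item[$(U_M)$] For each $m=2,\ldots,M$, at least one of the two estimators of order $m$ is unbiased on a set of sample sizes $n$ with $\sum1/n=\infty$.
\item[$(R_M)$] For each $m=2,\ldots,M$, there is a constant $c_m$ with $\E[\min\{X_1,\ldots,X_m\}\mid S_m]=c_mS_m$.
\end{itemize}
Necessarily $c_2=(1-G)/2$. Condition $(R_M)$ says that the image of $(\min_i x_i-c_m\sum_i x_i)F^{\otimes m}({\rm d}x)$ under the sum map is zero. It is therefore preserved, with the same constants, when $F$ is rescaled or multiplied by an exponential function.

\begin{proposition}\label{p:reg}
Condition $(U_M)$ implies $(R_M)$.
\end{proposition}

\begin{proof}
Let $\LL_F$ be the Laplace transform of $F$, and put $F_z({\rm d}x)=e^{-zx}F({\rm d}x)/\LL_F(z)$. Let $I$ be one of the indices and $\widehat I_n$ its estimator. The identity $1/s=\int_0^\infty e^{-zs}\dd z$ and Tonelli's theorem give
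\[
\E[\widehat I_n]=-n\int_0^\infty I(F_z)\LL_F^{n-1}(z)\LL_F'(z)\dd z .
\]
With $v=\LL_F(z)$, the bias becomes $n\int_0^1k(v)v^{n-1}\dd v$. Here $k$ is bounded, and equals $I(F_z)-I(F)$ for $v>\mathbb P(X=0)$. By M\"untz's theorem, a bounded function whose moments vanish on a set of integers with divergent sum of reciprocals is zero almost everywhere. Hence $I(F_z)$ is constant in $z\ge0$ for each index provided by $(U_M)$.

The indices have the form $\mu^{-1}\int_0^\infty P(F(t))\dd t$, with $mP(u)=(1-u)-(1-u)^m$ or $mP(u)=u-u^m$. One such polynomial of each degree $2,\ldots,M$ gives a basis of the polynomials of degree at most $M$ that vanish at $0$ and $1$. So every lower index of order $m\le M$ is constant in $z$. This means that $\E[(\min_{i\le m}X_i-c_mS_m)e^{-zS_m}]=0$ for all $z\ge0$, and uniqueness of Laplace transforms gives $(R_M)$.
\end{proof}

\begin{proposition}\label{p:tail}
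Assume $(R_2)$. There is $\lambda\in(0,\infty)$ such that the Laplace transform $\LL$ of $H({\rm d}x)=e^{\lambda x}F({\rm d}x)$ is finite on $(0,\infty)$ and
\begin{equation}\label{e:steep}
\frac{1-G}{2}\le-\frac{z\LL'(z)}{\LL(z)}\le\frac1{G^2},\qquad z>0 .
\end{equation}
\end{proposition}

\begin{proof}
Since $S_2\min\{X_1,X_2\}\le2X_1X_2$, we have
\[
2c_2\E[X^{j+2}]\le c_2\E[S_2^{j+2}]\le2\E[X_1X_2S_2^j],\qquad j\ge0 .
\]
By induction, $\E[X^{j+1}]\le j!\,\mu^{j+1}c_2^{-j}$. Thus any law with finite mean that satisfies $(R_2)$ has an exponential moment. Its squared coefficient of variation is at most $1/c_2$, and it is at least $G^2$ by the Cauchy--Schwarz inequality.

Let $-\lambda<0$ be the abscissa of convergence of $\LL_F$, and let $\mu_z$ be the mean of $F_z$ for $z>-\lambda$. The derivative of $1/\mu_z$ is the squared coefficient of variation of $F_z$, so it lies in $[G^2,1/c_2]$. As $1/\mu_z>0$, it follows that $\lambda<\infty$. If $\mu_z$ stayed bounded as $z\downarrow-\lambda$, then $F_{-\lambda}$ would be a law with finite mean satisfying $(R_2)$. It would have an exponential moment, contrary to the definition of $\lambda$. Hence $1/\mu_z\to0$, and integration gives \eqref{e:steep}.
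\end{proof}

For $z>0$, let $\nu_z$ be the image of $e^{-zx}H({\rm d}x)/\LL(z)$ under $x\mapsto zx$. By \eqref{e:steep}, $\nu_z$ has no atom at zero, and
\begin{equation}\label{e:exp}
\int e^{(1-y)x}\nu_z({\rm d}x)=\frac{\LL(zy)}{\LL(z)}\le y^{-1/G^2},\qquad 0<y\le1 .
\end{equation}
The Gini coefficient of a gamma law with shape $\alpha$ is $\Gamma(\alpha+1/2)/\{\sqrt\pi\,\Gamma(\alpha+1)\}$, which decreases from $1$ to $0$. Let $\alpha$ be the shape at which it equals $G$, and define
\begin{gather*}
f(x)=\frac{x^{\alpha-1}e^{-x}}{\Gamma(\alpha)}\mathbf 1_{\{x>0\}},\qquad
g_z=\nu_z-f,\qquad \Delta_z(x)=g_z((-\infty,x]),\\
\delta=\sup_{z>0}\bigl(\|\Delta_z\|_1+\|\Delta_z\|_2\bigr),
\end{gather*}
where densities are identified with measures. If $\delta=0$, then $F$ is gamma.

\begin{proposition}\label{p:close}
Consider a sequence of populations satisfying $(R_M)$, along which $M\to\infty$ and $G\to G_\infty\in(0,1)$. Then $\delta\to0$.
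\end{proposition}

\begin{proof}
Choose an arbitrary $z$ for each population. By \eqref{e:exp}, along a subsequence $\nu_z$ converges weakly to a law $\nu$, and each $c_m$ converges. For every $y>0$, the tilts by $e^{(1-y)x}$ converge as well, together with their moments.

Let $Q_y$ and $\mu(y)$ be the quantile function and the mean of this tilt of $\nu$. Then
\[
\frac1{\mu(y)}\int_0^1(1-u)^{m-1}Q_y(u)\dd u=\lim c_m,\qquad m\ge2 .
\]
So $Q_y/\mu(y)$ does not depend on $y$, and neither does the coefficient of variation. Hence $1/\mu(y)$ is affine in $y$, and by \eqref{e:steep} it is proportional to $y$. Therefore $\nu$ is the gamma law with rate one and Gini coefficient $G_\infty$. Weak convergence and the uniform exponential tails now give $\|\Delta_z\|_1+\|\Delta_z\|_2\to0$.
\end{proof}

For a finite signed measure $\nu$, we write
\[
\widehat\nu(\xi)=\int e^{-i\xi x}\nu({\rm d}x),\qquad
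T_\nu(t,\xi)=\int_{(t,\infty)}e^{-i\xi x}\nu({\rm d}x).
\]
Since $\min_ix_i=\int_0^\infty\prod_i\mathbf 1_{\{x_i>t\}}\dd t$, condition $(R_M)$ gives, for every $\nu=\nu_z$,
\begin{equation}\label{e:T}
\int_0^\infty T_\nu(t,\xi)^m\dd t=i\,m\,c_m\,\widehat\nu(\xi)^{m-1}\,\widehat\nu\,'(\xi),\qquad \xi\in\mathbb R,\quad 2\le m\le M .
\end{equation}

\section{Fourier estimates near the gamma family}\label{sec:3}

Throughout this section we consider a sequence of non-gamma populations as in Proposition~\ref{p:close}. Thus $0<\delta\to0$ and $\alpha\to\alpha_\infty\in(0,\infty)$. Every statement is made for all sufficiently late members of the sequence, so \eqref{e:T} is available for any fixed $m$. The constants in $\lesssim$ and $O(\cdot)$ may depend on $\alpha_\infty$ and on fixed parameters. They do not depend on the member of the sequence, on $z$, or on the frequencies. We often omit the subscript $z$.

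Put $\beta=\min\{\alpha,1\}$ and $\br\xi=(1+|\xi|^2)^{1/2}$. For ${\rm Re}\,\zeta>0$, let
\[
\ell_z(\zeta)=\frac{\LL(z\zeta)}{\LL(z)},\qquad \varphi_z(\zeta)=\ell_z(\zeta)-\zeta^{-\alpha},
\]
so that $\varphi_z(1+i\xi)=\widehat g_z(\xi)$. We measure the deviation from the gamma law up to frequency $N$ by
\[
A(N)=\sup_z\sup_{|\xi|\le N}|\widehat g_z(\xi)|,\qquad B(N)=\sup_z\|\widehat g_z\|_{L^2(-N,N)} .
\]
Since $\widehat g(\xi)=i\xi\widehat\Delta(\xi)$,
\begin{equation}\label{e:triv}
|\widehat g(\xi)|\le\delta|\xi|,\qquad \int_{\mathbb R}\frac{|\widehat g(\xi)|^2}{\xi^2}\dd\xi=2\pi\|\Delta\|_2^2\le2\pi\delta^2 .
\end{equation}
We also have, with $\zeta=1+i\xi$,
\begin{align}
\int_0^\infty|T_g(t,\xi)|^2\dd t&=\frac1{2\pi}\int_{\mathbb R}\frac{|\widehat g(\xi)-\widehat g(\xi+\eta)|^2}{\eta^2}\dd\eta,\label{e:Tabs}\\
\int_0^\infty T_g(t,\xi)^2\dd t&=-\varphi(\zeta)\varphi'(\zeta)-\frac1{2\pi}\int_{\mathbb R}\frac{\widehat g(\xi)^2-\widehat g(\xi+\eta)\widehat g(\xi-\eta)}{\eta^2}\dd\eta .\label{e:Tsq}
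\end{align}
The first identity is Plancherel's. The second follows from $2\min\{x,y\}=x+y-|x-y|$ and $\pi|x|=\int_{\mathbb R}(1-\cos\eta x)\eta^{-2}\dd\eta$.

\begin{proposition}\label{p:basic}
(a) For $y>0$ and any fixed $\epsilon>0$,
\begin{gather}
\varphi_z(y\zeta)=\ell_z(y)\varphi_{zy}(\zeta)+\varphi_z(y)\zeta^{-\alpha},\label{e:scale}\\
y^\alpha\ell_z(y)\lesssim e^{\epsilon|\log y|},\qquad y^\alpha|\varphi_z(y)|\lesssim\delta e^{\epsilon|\log y|}.\label{e:drift}
\end{gather}
(b) For $N\ge1$, $|\xi|\le N$, fixed $l\ge0$, and $y$ in a fixed bounded subset of $[1,\infty)$,
\begin{equation}\label{e:cauchy}
|\varphi^{(l)}(y+i\xi)|\lesssim\min\{A(3N),B(3N)\}+\delta\br\xi^{-\alpha}.
\end{equation}
(c) At $\zeta=1+i\xi$,
\begin{equation}\label{e:two}
\int_0^\infty T_g(t,\xi)^2\dd t+(1-G)\bigl\{\varphi\varphi'+(\zeta^{-\alpha}\varphi)'\bigr\}=O(\delta\br\xi^{-\beta}).
\end{equation}
\end{proposition}

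\begin{proof}
Identity \eqref{e:scale} follows from the definitions. For $1\le y\le2$, integration by parts gives $|\varphi_z(y)|\le\delta$. Since $\ell_z(yy')=\ell_z(y)\ell_{zy}(y')$, we get $|\log(y^\alpha\ell_z(y))|\lesssim\delta(1+|\log y|)$ for all $y>0$. This proves \eqref{e:drift}.

For (b), bound the derivative by the $L^2$ norm of $\varphi$ on the disc of radius $1/2$ about $y+i\xi$, and apply (a) on each vertical line.

For (c), note that $\nu$ and $f$ satisfy \eqref{e:T} for $m=2$ with the same constant. Subtracting the two equations, we find that the left side of \eqref{e:two} equals
\[
-2\int_0^\infty T_fT_g\dd t=2\int_0^\infty\Delta(x)\,\bigl(e^{-i\xi x}W(x)\bigr)'\dd x,\qquad
W(x)=\int_0^\infty\min\{x,y\}e^{-i\xi y}f(y)\dd y .
\]
Both $W'(x)$ and $i\xi W(x)$ are Fourier transforms of functions of $y$, namely $f(y)\mathbf 1_{\{y>x\}}$ and $\partial_y(\min\{x,y\}f(y))$. Uniformly in $x$, these functions have bounded $L^1$ norm, and for $y\le1$ their size at $y$ and their variation on $[y,\infty)$ are $O(y^{\beta-1})$. For $|\xi|\ge1$, split the integral at $y=1/|\xi|$ and integrate by parts beyond that point. This gives $|W'|+|\xi W|\lesssim\br\xi^{-\beta}$, which proves (c).
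\end{proof}

The next result is what linearization gives.

\begin{proposition}[Low frequencies]\label{p:low}
There is $K\ge2$ such that $A(N)\lesssim N^K\delta^2$ for $N\ge1$.
\end{proposition}

\begin{proof}
\emph{Step 1: the symbols.} Let $U=(U_1,\ldots,U_m)$ be Dirichlet with all parameters equal to $\alpha$. Put
\[
c_m^0=\E[\min U],\qquad K_m(p)=\E[(\min U-c_m^0)U_1^p],\qquad {\rm Re}\,p>-\alpha .
\]
Let $s_2(p)=K_2(p)/p$, and $s_m=K_m$ for $m\ge3$. These functions have no common zero on the imaginary axis. At the origin,
\[
s_2(0)=\tfrac12{\rm Cov}(\min U,\log(U_1U_2))>0 .
\]
Suppose that $K_m(p)=0$ for all $m\ge2$. For a sample from $f$, the shares are independent of the sum, so $\E[(\min_iX_i-c^0_mS_m)(X_1^p-\E X_1^p)]=0$. Write $\overline F_0(t)=\int_t^\infty f$. Since $c_m^0=\alpha^{-1}\int tf\overline F_0^{\,m-1}\dd t$, this reads
\[
\int_0^\infty\left\{\int_t^\infty(x^p-\E X_1^p)f(x)\dd x-Ctf(t)\right\}\overline F_0(t)^{m-1}\dd t=0,\qquad m\ge2,
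\]
with $C$ independent of $m$. By the Weierstrass theorem, the expression in braces vanishes. Differentiation shows that $x^p$ is affine in $x$, so $p\in\{0,1\}$. This proves the claim.

Next let $|{\rm Im}\,p|\to\infty$ with $|{\rm Re}\,p|\le\alpha_\infty/2$. Conditioning on $U_1=e^{-y}$ writes $K_m$ as the Laplace transform of a piecewise smooth function of $y>0$. That function and its derivatives are $O(e^{-\alpha y})$ at infinity. For $m=2$, it behaves like a nonzero multiple of $y^{\alpha-1}$ at zero, and its first derivative jumps at $\log2$.

For $m=3$, we have $\E[\min U\mid U_1=u]=\E[\min\{u,(1-u)V\}]$, where $V$ is the smaller of two Dirichlet shares. The density of $V$ jumps to zero at $1/2$. So the second derivative has a nonzero jump at $\log3$, and the behaviour at zero is $y^{2\alpha-1}$. The endpoint expansions of Fourier integrals \citep[Section 2.8]{Erdelyi1956} give
\[
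K_2(p)=C_2p^{-\alpha}+O(|p|^{-\alpha-1}+|p|^{-2}),\qquad
K_3(p)=C_33^{-p}p^{-3}+O(|p|^{-4}+|p|^{-2\alpha}),
\]
with $C_2,C_3\ne0$, locally uniformly in $\alpha$. Take $m_*=2$ if $\alpha_\infty<2$, and $m_*=3$ otherwise. Then $|s_{m_*}(p)|$ is comparable to a power of $|p|$ far out in the strip.

By compactness and continuity in $\alpha$, finitely many functions $s_2,\ldots,s_{M_0}$, with $M_0\ge3$, have no common zero on the imaginary axis. Put $w_{m_*}=1$, and $w_m=e^{p^2}$ for $m\ne m_*$. The functions
\[
q_m(p)=\frac{w_m(p)s_m(-p)}{\sum_{j=2}^{M_0}w_j(p)s_j(p)s_j(-p)}
\]
are analytic and of polynomial growth in a fixed strip $|{\rm Re}\,p|\le2\epsilon$, where we take $\epsilon<\min\{\alpha_\infty,1\}/4$. They satisfy $\sum_mq_ms_m=1$.

\emph{Step 2: linearization.} Fix $z$, and rescale $H$ so that $z=1$ and $\LL(1)=1$. Let $H_0=e^xf$, and let $h$ be the image of $x^{-\alpha}(H-H_0)$ under $x\mapsto\log x$. By \eqref{e:drift}, $|h|([y-1,y+1])\lesssim e^{\epsilon|y|}$.

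Call a distribution $u$ on $\mathbb R$ \emph{small} if, for some fixed $k$,
\[
|u(\Theta)|\lesssim\delta^2e^{\epsilon|y|}\|\Theta\|_{C^k}
\]
for all $y$ and all smooth $\Theta$ supported in $[y-1,y+1]$. Let $q$ be analytic and of polynomial growth in the above strip. Then $q(\partial)$ is a power of $1-\partial^2$ composed with convolution by a function that is $O(e^{-3\epsilon|y|/2})$. Such operators preserve smallness.

For such a $\Theta$, and with $S=\sum_ix_i$, condition $(R_M)$ gives
\begin{equation}\label{e:test}
\int(\min_ix_i-c_mS)\,S^{-m\alpha-1}\Theta(\log S)\,H^{\otimes m}({\rm d}x)=0,\qquad 2\le m\le M_0 .
\end{equation}
Expand this using $H=H_0+(H-H_0)$. Put $r=e^y$. Under $x\mapsto x/r$, the measures $r^{-\alpha}e^{-x/r}H_0$ and $r^{-\alpha}e^{-x/r}(H-H_0)$ become $f$ and
\[
g_*=r^{-\alpha}\{\ell_1(1/r)g_{1/r}+\varphi_1(1/r)f\}.
\]
By \eqref{e:triv}, \eqref{e:Tabs}, \eqref{e:drift} and \eqref{e:cauchy},
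\[
\|T_{g_*}(\cdot,\xi)\|_2+|\widehat g_*(\xi)|+|\widehat g_*'(\xi)|\lesssim\delta\br\xi e^{\epsilon|y|/M_0},\qquad
\int(1+x)\,|g_*|({\rm d}x)\lesssim e^{\epsilon|y|/M_0}.
\]
The function $s\mapsto e^ss^{-m\alpha-1}\Theta(y+\log s)$ has Fourier transform $O(\|\Theta\|_{C^4}\br\xi^{-4})$. By Fourier inversion, each term of the expansion is an integral over $\xi$ of multilinear versions of the two sides of \eqref{e:T}. Hence all terms with at least two factors $H-H_0$ are small.

We have $|c_m-c_m^0|\lesssim\|\Delta\|_1\le\delta$ and $c_2=c_2^0$. So replacing $c_m$ by $c_m^0$ in the linear term makes a small error. After passing to the shares $x_i/S$, the linear term becomes
\[
\frac{m\Gamma(\alpha)}{\Gamma(m\alpha)}\int\E[(\min U-c_m^0)\Theta(v-\log U_1)]\,h({\rm d}v)
=\frac{m\Gamma(\alpha)}{\Gamma(m\alpha)}\,(K_m(\partial)h)(\Theta).
\]
The term with no factor $H-H_0$ is a constant multiple of $(c_m-c^0_m)\int\Theta$. Therefore $K_2(\partial)h$ is small, and $K_m(\partial)h'$ is small for $3\le m\le M_0$. In other words, every $s_m(\partial)h'$ is small.

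Applying the $q_m(\partial)$ and summing, we see that $h'$ is small. So $h$ is a constant $C$ plus a small distribution. Test $h$ against $\exp\{\alpha v-(1+i\xi)e^v\}$, using a partition of unity. For some $K\ge2$, this gives
\[
\widehat g(\xi)=C\,\Gamma(\alpha)(1+i\xi)^{-\alpha}+O(\br\xi^K\delta^2).
\]
Since $\widehat g(0)=0$, we have $C=O(\delta^2)$.
\end{proof}

From now on $\theta=1/(2K)$, so that
\begin{equation}\label{e:low}
A(3\delta^{-\theta})\lesssim\delta^{3/2}.
\end{equation}
The next proof examines an analytic function near a point of almost maximal modulus, an idea borrowed from Wiman--Valiron theory \citep{Hayman1974}.

\begin{proposition}[Polynomial growth]\label{p:growth}
There is $\sigma\ge4$ such that, for $\sigma\le N\le N'$,
\[
A(N')\lesssim(N'/N)^\sigma R(N),\qquad R(N)=A(N)+\delta+N^{-\alpha}+(\delta N^{-\beta})^{1/2}.
\]
\end{proposition}

\begin{proof}
In this proof the implicit constants do not depend on $\sigma$, nor on a constant $C_0\ge4^\sigma$ that is chosen after $\sigma$. Let $Y=\sup_{N'\ge N}A(N')(N/N')^\sigma$, which is at most $2$. Suppose that $Y>C_0R(N)$. Then
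\[
A(s)\le Y(s/N)^\sigma\qquad\text{for all }s\ge N/4 .
\]
Since $Y/2>A(N)$, there are $z$ and $\xi>N$ such that $|\widehat g_z(\xi)|\ge P/2$, where $P=Y(\xi/N)^\sigma$.

Put $\zeta=1+i\xi$ and $h(u)=e^{\sigma u}\varphi(\zeta+u)$. Let $|{\rm Re}\,u|\le\sigma^{-1/2}$ and $|{\rm Im}\,u|\le\xi/\sigma$. Then \eqref{e:scale}, with $y=1+{\rm Re}\,u$, gives
\[
|h(u)|\lesssim e^{\sigma(y-1)}\{P(1+1/\sigma)^\sigma y^{-\sigma}+\delta\}\lesssim P .
\]
By Cauchy's estimates, $\varphi'(\zeta)=-\sigma\varphi(\zeta)+O(\sqrt\sigma P)$. The function $h(u)h(-u)$ is even, so for $|\eta|\le\xi/\sigma$ they also give
\[
|\widehat g(\xi)^2-\widehat g(\xi+\eta)\widehat g(\xi-\eta)|=|h(0)^2-h(i\eta)h(-i\eta)|\lesssim P^2\min\{1,\sigma\eta^2\}.
\]
For $|\eta|>\xi/\sigma$ we have $|\xi\pm\eta|\le(\sigma+1)|\eta|$, and \eqref{e:triv} applies. Thus the integral over $\eta$ in \eqref{e:Tsq} is $O(\sqrt\sigma P^2+\sigma^2\delta^2)$. Substituting \eqref{e:Tsq} into \eqref{e:two}, we obtain
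\[
G\sigma|\varphi(\zeta)|^2\lesssim\sqrt\sigma P^2+\sigma^2\delta^2+\sigma N^{-\alpha}P+\delta N^{-\beta}.
\]
Division by $P^2$ gives $G\sigma\lesssim\sqrt\sigma+\sigma^2/C_0$. This is false when $\sigma$ and $C_0$ are large, so $Y\le C_0R(N)$.
\end{proof}

For shapes up to one, the equation of order two carries the estimate to high frequencies by itself.

\begin{proposition}[Shapes up to one]\label{p:small}
Let $\alpha_\infty\le1$, fix $0<\varepsilon<1/4$, and put $N_1=\delta^{-(1-\varepsilon)/\beta}$. Then $A(N_1)\le\delta^{1-\varepsilon}$.
\end{proposition}

\begin{proof}
Since $\alpha/\beta\to1$, we have $\delta N^{2\alpha-\beta}\to0$ uniformly for $N\le N_1$. We show that $A(N)\le aN^{-\alpha}$ for $1\le N\le N_1$, where $a\in(0,1/4)$ is a small constant. The implicit constants below do not depend on $a$.

The bound holds for $N\le\delta^{-1/4}$, by \eqref{e:triv}. Assume it for some $N\in[\delta^{-1/4}/2,N_1]$. It suffices to prove it at $(1+a)N$.

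Proposition~\ref{p:growth} gives $A(6N)\lesssim N^{-\alpha}$. By \eqref{e:cauchy}, $\varphi'$ and $\varphi''$ are $O(N^{-\alpha})$ at $y+i\xi$, for $1\le y\le2$ and $|\xi|\le2N$. Compare $\varphi(1+i\xi)$ with $\varphi(1+2a+i\xi)$, and apply \eqref{e:scale} to the latter. This gives the first bound in
\[
|\widehat g(\xi)|\lesssim aN^{-\alpha},\qquad|\widehat g\,'(\xi)|\lesssim a^{1/2}N^{-\alpha},\qquad|\xi|\le(1+2a)N .
\]
The second follows from Taylor's formula with step $a^{1/2}$.

Now let $|\xi|\le(1+a)N$. Split \eqref{e:Tabs} at $|\eta|=aN$, and use \eqref{e:triv} on the outer part. We get
\[
\|T_g(\cdot,\xi)\|_2^2\lesssim N^{-2\alpha}\int_{\mathbb R}\min\{a,a^2\eta^{-2}\}\dd\eta+a^{-2}\delta^2\lesssim a^{3/2}N^{-2\alpha}.
\]
Thus \eqref{e:two} gives $|(\zeta^{-\alpha}\varphi_z)'|\lesssim a^{3/2}N^{-2\alpha}+\delta\br\xi^{-\beta}$ at $\zeta=1+i\xi$, for every $z$. By \eqref{e:scale} and \eqref{e:drift}, at $\zeta=y+i\xi$ with $y\ge1$ we have
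\[
|(\zeta^{-\alpha}\varphi)'|\lesssim y^{-2\alpha-1+\alpha_\infty/2}\bigl\{a^{3/2}N^{-2\alpha}+\delta y^\beta\br\xi^{-\beta}\bigr\}.
\]
Since $\zeta^{-\alpha}\varphi\to0$ as $y\to\infty$, integration over $y$ gives
\[
A((1+a)N)\lesssim a^{3/2}N^{-\alpha}+\delta N^{\alpha-\beta}=(a^{3/2}+o(1))N^{-\alpha}.
\]
For small $a$ this closes the induction. Finally, $N_1^{-\alpha}\le\delta^{1-\varepsilon}$.
\end{proof}

For larger shapes we combine many orders. This is the main step of the paper.

\begin{proposition}[Shapes above one]\label{p:large}
Let $\alpha_\infty>1$ and fix $\kappa\in(0,1)$. If $1\le N_*\le1/\delta$ and $A(N_*)\le1/N_*$, then
\[
A(\delta^{3\kappa}N_*)\lesssim\delta\log(1/\delta).
\]
\end{proposition}

\begin{proof}
Fix $b$ with $0<b<\min\{1,\alpha_\infty-1\}$, so that $f$ is $b$-H\"older on $\mathbb R$. Define, in this order,
\begin{gather*}
\kappa'=\tfrac13\min\{\kappa,\theta b\},\qquad\rho=\delta^{\kappa'},\qquad n_0=\lceil2/\kappa'\rceil,\qquad\tau=\kappa/(2n_0),\\
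J=\lceil2/\min\{\tau,\kappa'\}\rceil,\qquad M_1=J^2+J+1 .
\end{gather*}
In Steps 1--3 we fix $z$ and $N\in[\delta^{-\theta},\delta^\kappa N_*]$, and put
\[
\mathcal E=\delta+\rho B(N\delta^{-\tau}).
\]
We write $\xi\asymp N$ when $\xi/N$ lies in a fixed compact subset of $(0,\infty)$, and $\|\cdot\|_{(N)}$ for the $L^2$ norm over such a range. The estimates hold for every fixed choice of that subset.

\emph{Step 1: a smoothed version of $\nu$.} Esseen's smoothing inequality \citep[Section XVI.3]{Feller1971} gives
\[
\|\Delta\|_\infty\le\frac1\pi\int_{-N_*}^{N_*}\frac{|\widehat g(\xi)|}{|\xi|}\dd\xi+\frac{24\|f\|_\infty}{\pi N_*}\lesssim\frac{\log(1/\delta)}{N_*}.
\]
Together with \eqref{e:cauchy} and $N^{1-\alpha}\le\delta^{\theta b}$, this yields
\begin{equation}\label{e:res}
N\|\Delta\|_\infty\lesssim\rho,\qquad
|\widehat\nu(\omega)|+|\widehat\nu\,'(\omega)|\lesssim\frac{\rho}{N\log(1/\delta)}\quad(\omega\asymp N).
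\end{equation}

Let $\chi$ be smooth, equal to one near $1$, and supported in $|s-1|\le1/(10M_1)$. Put $p(s)=(1-\chi(s))/(1-s)$. For $\xi\asymp N$, let $p(D/\xi)$ be the operator that multiplies Fourier transforms by $p(\omega/\xi)$, and define
\[
Y_\xi=p(D/\xi)\nu=Y^0_\xi+r_\xi,\qquad Y_\xi^0=p(D/\xi)f,\qquad r_\xi=p(D/\xi)g .
\]
Each $p_l=(-s\partial_s)^lp$ has all its derivatives in $L^2$, so it is the Fourier transform of an integrable function with finite absolute moments. The same is true of $sp_l(s)+1$. Also $p(0)=1$, and $p_l(0)=0$ for $l\ge1$. We have $g=\Delta'$ and $|f(t-y)-f(t)|\lesssim\min\{|y|^b,|y|/|t|\}$. Hence, for each fixed $l\ge0$,
\begin{equation}\label{e:Y}
\begin{gathered}
\|(\xi\partial_\xi)^lr_\xi\|_\infty\lesssim\rho,\qquad\|(\xi\partial_\xi)^lr_\xi\|_2\lesssim N\delta,\\
|(\xi\partial_\xi)^l(Y^0_\xi-f)(t)|\lesssim\min\{\rho,(N|t|)^{-1}\}.
\end{gathered}
\end{equation}

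The $j$th derivative in $\omega$ of $p_l(\omega/\xi)\widehat f(\omega)$ is $O(\br\omega^{-\alpha-j})$. Since $\alpha>1$, it follows that $|\partial_t^j(\xi\partial_\xi)^lY^0_\xi(t)|\lesssim|t|^{-j}\br t^{-2}$. Consequently, for fixed $k\ge1$,
\begin{equation}\label{e:pure}
\bigl|(\xi\partial_\xi)^l\widehat{(Y^0_\xi)^k}(\omega)\bigr|\lesssim\rho^k,\qquad\omega\asymp N .
\end{equation}
To see this, cut the Fourier integral smoothly at $|t|\approx N^{-1/2}$. On the inner part $f\lesssim N^{-b/2}\le\rho$, so the integrand is $O(\rho^k)$. On the outer part, each integration by parts gains a factor $N^{-1/2}\le\delta^{\theta/2}$.

For any smooth family of functions $\Psi_\xi$, the fundamental theorem of calculus and Plancherel's identity give
\begin{equation}\label{e:freeze}
\Bigl\|\sup_{\xi\asymp N}|\widehat\Psi_\xi|\Bigr\|_2\lesssim\sup_{\xi\asymp N}\bigl(\|\Psi_\xi\|_2+\|\xi\partial_\xi\Psi_\xi\|_2\bigr).
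\end{equation}
Apply this to $\partial_\xi\{Y_\xi^k-(Y^0_\xi)^k\}$, and use \eqref{e:Y} and \eqref{e:pure}. We obtain
\begin{equation}\label{e:dY}
\Bigl\|\sup_{\xi\asymp N}\bigl|\partial_\xi\widehat{Y_\xi^k}\bigr|\Bigr\|_{(N)}\lesssim\delta+\rho^k .
\end{equation}

\emph{Step 2: the equation of order $m$.} Define $V_m(\xi)=\widehat{Y_\xi^m}(m\xi)$. We prove by induction on $m\le M_1$ that
\begin{equation}\label{e:V}
\|V_m\|_{(N)}\lesssim\mathcal E+N^{1/2}\rho^m .
\end{equation}
We have $V_1=0$, because $p(1)=0$. Let $m\ge2$. It suffices to consider $\xi\in[R,2R]$, where $R\asymp N$.

Take a smooth function $w$ with $w=0$ on $(-\infty,-1]$ and $w=1$ on $[0,\infty)$. Since $T_\nu(t,\xi)=\widehat\nu(\xi)$ for $t<0$, relations \eqref{e:T} and \eqref{e:res} give
\begin{equation}\label{e:wT}
\int_{\mathbb R}\{i\xi w(t)T_\nu(t,\xi)\}^m\dd t=O(\rho^m).
\end{equation}
The Fourier transform in $t$ of the expression in braces is $(\xi/\eta)\{\widehat\nu(\xi)\widehat{w'}(\eta)-\widehat\nu(\xi+\eta)\}$. So that expression equals $e^{-i\xi t}Y_\xi(t)+Z_\xi(t)$, where
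\begin{equation}\label{e:Z}
\widehat Z_\xi(\eta)=\frac\xi\eta\,\chi(1+\eta/\xi)\bigl\{\widehat\nu(\xi)\widehat{w'}(\eta)-\widehat\nu(\xi+\eta)\bigr\},
\end{equation}
up to an error smaller in $L^2\cap L^\infty$ than any fixed power of $\delta$. By \eqref{e:res}, the function $\sup_\xi|\widehat Z_\xi(\eta)|$ is $O(\rho/\{\br\eta\log(1/\delta)\})$. It vanishes for $|\eta|>R/(5M_1)$, so its $L^1$ and $L^2$ norms are $O(\rho)$.

Expand \eqref{e:wT} by the binomial theorem. The term without $Z_\xi$ is $V_m(\xi)$, and $\int Z_\xi^m=O(\rho^m)$. The other terms are constant multiples of
\[
\int_{\mathbb R^j}\widehat Z_\xi(\eta_1)\cdots\widehat Z_\xi(\eta_j)\,\widehat{Y_\xi^k}(k\xi-s)\dd\eta,\qquad s=\eta_1+\cdots+\eta_j,
\]
with $j,k\ge1$ and $j+k=m$. In each of them, write
\begin{equation}\label{e:shift}
\widehat{Y_\xi^k}(k\xi-s)=V_k(\xi-s/k)+\frac sk\int_0^1\partial_{\xi'}\widehat{Y^k_{\xi'}}(k\xi-s)\Big|_{\xi'=\xi-us/k}\dd u .
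\end{equation}
By Minkowski's inequality, the first summand contributes $O(\rho^j\|V_k\|_{(N)})$. The induction hypothesis bounds this by the right side of \eqref{e:V}.

In the second summand, symmetry allows us to replace $s$ in the prefactor by $j\eta_1$. This cancels the denominator in $\widehat Z_\xi(\eta_1)$. By \eqref{e:res} and \eqref{e:dY}, the part of \eqref{e:Z} containing $\widehat{w'}$ then contributes $O(\rho^j(\delta+\rho^k))$.

For the remaining part, fix $u,\eta_2,\ldots,\eta_j$, and put $s'=\eta_2+\cdots+\eta_j$ and $\omega=\xi+\eta_1$. We must estimate, in $L^2(R,2R)$, the function
\begin{equation}\label{e:rem}
\xi\longmapsto\int\widehat\nu(\omega)\,\widehat\Psi_{\xi,\omega}\bigl((k+1)\xi-s'-\omega\bigr)\dd\omega,\qquad
\Psi_{\xi,\omega}=\xi\chi(\omega/\xi)\,\partial_{\xi'}Y_{\xi'}^k\big|_{\xi'=\xi-u(\omega-\xi+s')/k}.
\end{equation}
We separate the variables in the manner of \citet{CM1978}. Multiply $\Psi_{\xi,\omega}$ by a smooth function of $\xi/R$ that equals one on $[1,2]$ and is supported in $[1/2,3]$. On the square $(0,2\pi R)^2$, expand the product in a Fourier series $\sum_{l\in\mathbb Z^2}e^{i(l_1\xi+l_2\omega)/R}\Psi_l(t)$. By \eqref{e:Y}, for every fixed $q$,
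\[
|\Psi_l(t)|\lesssim\br l^{-q}\rho\,(f(t)+\rho)^{k-1}.
\]
Let $\widetilde\chi\in C_c^\infty(0,2\pi)$ equal one on $[1/4,4]$. By Plancherel's identity, the norm of \eqref{e:rem} is at most a constant times
\[
\sum_l\bigl\|(\widetilde\chi(D/R)\nu)(\cdot+l_2/R)\,\Psi_l\bigr\|_2 .
\]
Split $\nu=g+f$. The contribution of $g$ is $O(\rho B(2\pi R))=O(\mathcal E)$. For $f$ we have $|\widetilde\chi(D/R)f(t)|\lesssim N^{1-\alpha}\br{Nt}^{-q}$ and $f(t)\lesssim\rho\br{Nt}$, so its contribution is $O(\rho^{k+1})$. Integration over $\eta_2,\ldots,\eta_j$ gives a further factor $O(\rho^{j-1})$. This proves \eqref{e:V}.

\emph{Step 3: combining the orders.} We use Richardson extrapolation in the variable $1/m$. Choose numbers $b_m$, for $J\le m\le M_1$, such that
\begin{equation}\label{e:rich}
\sum_mb_mm^{-l}=0\quad(0\le l\le J^2),\qquad\sum_mb_m\frac m{1-m}=1 .
\end{equation}
This is possible because $1,x,\ldots,x^{J^2},1/(x-1)$ are linearly independent on any $J^2+2$ distinct points other than $1$.

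Let $\psi(t)=t^qe^{-M_1t}$ and $\psi_j=\psi f^{1-j}$ for $t>0$, both extended by zero. Choose the integer $q$ so large that, for $1\le j\le M_1$, the function $\psi_j(t)/t$ is bounded and $|\widehat\psi_j(\eta)|\lesssim\br\eta^{-4-2/\theta}$. For $\omega\in[N,2N]$ and $J\le m\le M_1$, set
\[
W_m(\omega)=\bigl[\psi_m\{Y^m_{\omega/m}-(Y^0_{\omega/m})^m\}\bigr]^\wedge(\omega).
\]
Write this as a convolution with $\widehat\psi_m(\eta)$. The range $|\eta|>N/2$ contributes $O(\delta^2)$ pointwise. So does the term in $Y^0$, by \eqref{e:pure} and $\rho^J\le\delta^2$. In the remaining part, replace $\widehat{Y^m_{\omega/m}}(\omega-\eta)$ by $V_m((\omega-\eta)/m)$. By \eqref{e:dY}, the error has $L^2(N,2N)$ norm $O(|\eta|\delta)$. Hence \eqref{e:V} gives
\begin{equation}\label{e:W}
\|W_m\|_{L^2(N,2N)}\lesssim\mathcal E .
\end{equation}

We now compute $\sum_mb_mW_m$. Errors are measured in $L^2(N,2N)$. The bounds that we use also hold after applying $\xi\partial_\xi$, so \eqref{e:freeze} permits the substitution $\xi=\omega/m$. Expand $(Y^0+r)^m$ and replace $Y^0$ by $f$. By \eqref{e:Y},
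\begin{equation}\label{e:expand}
W_m(\omega)=\sum_{j=1}^m\binom mj\bigl[\psi_jr^j_{\omega/m}\bigr]^\wedge(\omega)+O(\delta).
\end{equation}
The term $j=1$ equals
\[
\frac m{2\pi}\int\widehat\psi(\eta)\,p(m-m\eta/\omega)\,\widehat g(\omega-\eta)\dd\eta=\frac m{1-m}\widehat{\psi g}(\omega)+O(\delta),
\]
because $p$ is Lipschitz and $|\widehat g(\omega-\eta)|\lesssim N\br\eta|\widehat\Delta(\omega-\eta)|$. The terms with $j>J$ are $O(\rho^JN\delta)=O(\delta)$.

Now let $2\le j\le J$, and put $N'=N\delta^{-\tau}$. Use a fixed smooth frequency cutoff, dilated by $N'$, to write $g=g^\flat+g^\sharp$. Here $\widehat{g^\flat}$ is supported in $[-N',N']$, and $\widehat{g^\sharp}$ vanishes on $[-N'/2,N'/2]$. Correspondingly $r_\xi=r^\flat_\xi+r^\sharp_\xi$. Both parts are $O(\rho)$ in $L^\infty$, and $\|r^\flat_\xi\|_2\lesssim B(N')$. So replacing $r$ by $r^\sharp$ costs $O(\rho B(N'))$.

For large $|s|$ we have $p(s)=-\sum_{l=1}^Js^{-l}+s^{-J}p(s)$. Therefore
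\[
r_\xi^\sharp=\sum_{l=1}^J\xi^lu_l+e_\xi,\qquad u_l=-D^{-l}g^\sharp,
\]
where the functions $u_l$ do not depend on $\xi$, and
\[
\|\xi^lu_l\|_\infty\lesssim N(N/N')^{l-1}\|\Delta\|_\infty\lesssim\rho,\qquad
\|e_\xi\|_\infty\lesssim\rho,\qquad\|e_\xi\|_2\lesssim\delta^{\tau J}N\delta\le\delta .
\]
Thus $e_\xi$ may be dropped. What remains of the $j$th term in \eqref{e:expand} is the Fourier transform at $\omega$ of
\[
\psi_j\binom mj\Bigl(\sum_{l=1}^J(\omega/m)^lu_l\Bigr)^j .
\]
This is a polynomial in $1/m$ of degree at most $J^2$, with coefficients that do not depend on $m$. By \eqref{e:rich}, it cancels in the sum over $m$. Hence $\sum_mb_mW_m=\widehat{\psi g}+O(\mathcal E)$, and \eqref{e:W} gives
\begin{equation}\label{e:loc}
\|\widehat{\psi g}\|_{L^2(N,2N)}\lesssim\mathcal E .
\end{equation}

\emph{Step 4: removing the weight and iterating.} With $y_0=1+M_1$, we have $\widehat{\psi g}(\omega)=(-1)^q\varphi^{(q)}(y_0+i\omega)$. Sum \eqref{e:loc} over dyadic intervals, use conjugation for $\omega<0$, and use \eqref{e:cauchy} and \eqref{e:low} for $|\omega|\le\delta^{-\theta}$. For $1\le N\le\delta^\kappa N_*$, we get
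\[
\sup_z\|\varphi_z^{(q)}(y_0+i\,\cdot)\|_{L^2(-N,N)}\lesssim\mathcal E\log(1/\delta).
\]
By \eqref{e:scale} and \eqref{e:drift}, it follows that for $y\ge1$
\[
\|\varphi^{(q)}(y+i\,\cdot)\|_{L^2(-N/y_0,N/y_0)}\lesssim y^{-q-\alpha+3/4}\,\mathcal E\log(1/\delta).
\]
As $g$ has no atom at zero, Fubini's theorem gives
\[
\varphi(1+i\xi)=\frac{(-1)^q}{(q-1)!}\int_1^\infty(y-1)^{q-1}\varphi^{(q)}(y+i\xi)\dd y .
\]
Since $\alpha>1$, we conclude that
\[
B(N)\lesssim\log(1/\delta)\{\delta+\rho B(N\delta^{-2\tau})\},\qquad1\le N\le\delta^\kappa N_*/y_0 .
\]

If $\delta^{3\kappa}N_*<1$, the proposition follows from \eqref{e:triv}. Otherwise apply the last inequality $n_0$ times, starting from $N=3\delta^{3\kappa}N_*$. The frequencies involved never exceed $3\delta^{2\kappa}N_*$, and there $B\lesssim1$ by \eqref{e:triv}. Since $\rho^{n_0}\le\delta^2$, we obtain $B(3\delta^{3\kappa}N_*)\lesssim\delta\log(1/\delta)$. The result now follows from \eqref{e:cauchy}.
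\end{proof}

\section{Characterization of the gamma distribution by unbiasedness}\label{sec:4}

\begin{theorem}\label{main}
For every compact set $\mathcal K\subset(0,1)$ there is an integer $M=M(\mathcal K)$ with the following property. If $X\ge0$ has finite positive mean and Gini coefficient in $\mathcal K$, then these statements are equivalent:
\begin{enumerate}
\item[(i)] $X$ has a gamma distribution.
\item[(ii)] For each $m=2,\ldots,M$, the lower or the upper estimator of order $m$ is unbiased on a set of sample sizes $n$ with $\sum1/n=\infty$.
\item[(iii)] For each $m=2,\ldots,M$, $\E[\min\{X_1,\ldots,X_m\}\mid S_m]$ is a constant multiple of $S_m$.
\end{enumerate}
\end{theorem}

\begin{proof}
That (i) implies (ii) is the unbiasedness theorem of \citet{VS2025a}. That (ii) implies (iii) is Proposition~\ref{p:reg}.

Suppose that there is no $M$ for which (iii) implies (i). Then there is a sequence of non-gamma populations satisfying $(R_M)$, with $M\to\infty$ and $G\to G_\infty\in\mathcal K$. Section~\ref{sec:3} applies to this sequence. With $\theta$ and $\sigma$ as defined there, fix $\varepsilon\in(0,1/4)$ so small that
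\begin{equation}\label{e:eps}
2\varepsilon+4\sigma\varepsilon/\beta\le\theta/2 .
\end{equation}
Put $N_1=\delta^{-(1-\varepsilon)/\beta}$. We first show that
\begin{equation}\label{e:N1}
A(N_1)\le\delta^{1-\varepsilon}.
\end{equation}
For $\alpha_\infty\le1$, this is Proposition~\ref{p:small}.

For $\alpha_\infty>1$ we have $\beta=1$. Put $\varepsilon'=\frac12\min\{\varepsilon,\theta(\alpha_\infty-1)\}$ and $\kappa=\varepsilon'/(8\sigma+8)$. Suppose that $A(N)\le\delta^{1-\varepsilon/2}$ for some $N\in[\delta^{-\theta},N_1]$. By \eqref{e:low}, this holds at $N=\delta^{-\theta}$. Let $N_*=N\delta^{-4\kappa}$, which is at most $1/\delta$. Proposition~\ref{p:growth} gives
\[
N_*A(N_*)\lesssim\delta^{-4\kappa(\sigma+1)}\bigl(\delta^{\varepsilon/2}+N^{1-\alpha}\bigr)\lesssim\delta^{\varepsilon'/2}.
\]
So Proposition~\ref{p:large} applies, and it gives $A(N\delta^{-\kappa})\le\delta^{1-\varepsilon/2}$. After a bounded number of such steps the frequency exceeds $N_1$. This proves \eqref{e:N1}.

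Now let $\Lambda=\delta^{-(1+\varepsilon)/\beta}$. By Proposition~\ref{p:growth}, \eqref{e:N1} and \eqref{e:eps},
\[
A(\Lambda)^2\lesssim(\Lambda/N_1)^{2\sigma}\delta^{2-2\varepsilon}\le\delta^{2-\theta/2}.
\]
We estimate the integral in \eqref{e:triv} over three ranges. For $|\xi|\le\delta^{-\theta}$ we have $|\widehat g(\xi)|\lesssim\min\{\delta|\xi|,\delta^{3/2}\}$, which contributes $O(\delta^{5/2})$. The range $\delta^{-\theta}\le|\xi|\le\Lambda$ contributes $O(\delta^\theta A(\Lambda)^2)=O(\delta^{2+\theta/2})$.

For $|\xi|>\Lambda$ we use the positivity of $\nu$, through an observation of Wiener. The triangular function $t(\xi)=(1-|\xi|/\Lambda)_+$ has a non-negative Fourier transform, and $|\widehat\nu|^2$ is a characteristic function. Hence $\int|\widehat\nu(\xi)|^2t(\xi-\xi_0)\dd\xi$ is largest at $\xi_0=0$. So the integral of $|\widehat\nu|^2$ over any interval of length $\Lambda$ is at most $2\int_{-\Lambda}^\Lambda|\widehat\nu|^2$. The same holds for $f$, and therefore
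\[
\int_{|\xi|>\Lambda}\frac{|\widehat g(\xi)|^2}{\xi^2}\dd\xi
\lesssim\frac1{\Lambda^2}\int_{-\Lambda}^\Lambda\bigl(|\widehat f|^2+|\widehat g|^2\bigr)\dd\xi
\lesssim\Lambda^{-2\beta}+\frac{A(\Lambda)^2}\Lambda\lesssim\delta^{2+2\varepsilon}.
\]

Altogether, $\|\Delta_z\|_2\lesssim\delta^{1+\varepsilon}$ uniformly in $z$. By \eqref{e:exp}, $|\Delta_z(x)|\lesssim e^{-x/2}$. Splitting at $x=4\log(1/\delta)$ and using the Cauchy--Schwarz inequality, we get $\|\Delta_z\|_1\lesssim\delta^{1+\varepsilon/2}$. Thus $\delta\lesssim\delta^{1+\varepsilon/2}$, which contradicts $0<\delta\to0$.
\end{proof}

In the following consequences, $M=M(\mathcal K)$ is the integer of Theorem~\ref{main}.

\begin{corollary}
Let $X\ge0$ be non-gamma, with finite positive mean and Gini coefficient in $\mathcal K$. Then there is an order $m\le M$ at which both the lower and the upper estimator are biased for all $n$ outside a set with $\sum1/n<\infty$.
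\end{corollary}

\begin{proof}
This is the negation of statement (ii).
\end{proof}

\begin{corollary}
Consider a natural exponential family on $[0,\infty)$. Suppose that, on some open interval of the natural parameter, the Gini coefficient lies in $\mathcal K$ and the lower indices of orders $2,\ldots,M$ are constant. Then the family is a gamma family.
\end{corollary}

\begin{proof}
Let $F$ be a member with parameter in the interval. The functions $z\mapsto IG_{m;\min}(F_z)$ are analytic on $(0,\infty)$, so they are constant for all $z\ge0$. As in the proof of Proposition~\ref{p:reg}, this gives (iii).
\end{proof}

\begin{remark}
If the lower and upper estimators are used together, the odd orders $3\le m\le M+1$ are enough. Indeed, for odd $m$ the two polynomials in the proof of Proposition~\ref{p:reg} have degree $m$, while their sum has degree $m-1$. So these polynomials again span the required space.
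\end{remark}

\section{Concluding remarks}\label{sec:5}

The unbiasedness of the extended lower and upper Gini estimators is special to the gamma family, and finitely many orders detect this. Among non-negative populations with finite mean and Gini coefficient in a compact subset of $(0,1)$, only gamma populations make the estimators of the first $M$ orders unbiased at all large sample sizes. No regularity is needed. In particular, no discrete population or non-trivial gamma mixture in that class has the property.

The theorem has two limitations. The integer $M$ comes partly from compactness, so the proof gives no numerical value and says nothing about the smallest admissible one. The proof also does not show that a single $M$ works as the Gini coefficient approaches $0$ or $1$.

\end{document}
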